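# Closed-loop primal-dual dynamics and simultaneously optimal oracle complexities of every order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimality system of a linearly constrained convex problem is the sum of a gradient and a monotone coupling. More generally, we study monotone inclusions with a fixed number of terms, each accessed through its own oracle of some order $p$. Taken alone, a gradient term requires on the order of $\varepsilon^{-2/(3p+1)}$ oracle calls, and a general monotone term on the order of $\varepsilon^{-2/(3p-1)}$. We prove that one deterministic algorithm attains all these bounds simultaneously, for the residual of the inclusion and without logarithmic factors. The algorithm comes from a closed-loop dynamical system that treats the two kinds of terms on different time scales. For linear constraints, it gives the optimal number of high-order derivative evaluations together with the optimal number of products with the constraint operator. Under an error bound, the number of calls to each oracle of order at least two grows only like $\log\log(1/\varepsilon)$.

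## 1 Introduction

### 1.1 Problem description

Our starting point is the problem
$$\min_{x\in\mathcal H} f(x)\quad\text{s.t.}\quad Ax=b, \tag{1}$$
where $f$ is convex and differentiable, and $A:\mathcal H\to\mathcal G$ is a bounded linear operator between real Hilbert spaces. The saddle points of $\mathcal L(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle$ are the zeros of
$$(x,\lambda)\mapsto(\nabla f(x),0)+(A^*\lambda,\ b-Ax). \tag{2}$$
These two terms differ in structure and in cost, so their evaluations should be counted separately. We do this for the general inclusion
$$0\in\Phi(z):=F_1(z)+\dots+F_m(z)+T(z) \tag{3}$$
in a real Hilbert space $\mathcal Z$, under the following standing assumptions.

- $T$ is maximally monotone, and $Q$ denotes the closure of its domain.
- Each $F_i:\mathcal Z\to\mathcal Z$ is monotone on $Q$, and $D^{p_i-1}F_i$ is $L_i$-Lipschitz, where $1\le p_i\le P$ and $L_i>0$.
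- Each $F_i$ has a *type* $\sigma_i\in\{1,2\}$. Terms of type 2 are gradients. Terms of type 1 are unrestricted.
- We are given $z_0$ and $R>0$ such that some solution $z^*$ satisfies $\|z_0-z^*\|\le R$.

We write $\nabla\varphi$ for the sum of the terms of type 2, $B$ for the sum of the others, and $F=\nabla\varphi+B$. The function $\varphi$ is convex on the convex set $Q$. An *$\varepsilon$-solution* is a pair $(z,\xi)$ with $\xi\in T(z)$ and $\|F(z)+\xi\|\le\varepsilon$.

A call to *oracle $i$* at $y$ returns the Taylor polynomial $\widehat F_i(\cdot\,;y)$ of $F_i$ of degree $p_i-1$. As usual for tensor methods, computations involving only $T$ and polynomials already obtained are not counted. Corollary 3.2 gives a version in which these computations are elementary.

Define
$$\alpha(p,\sigma)=\sigma+\tfrac32(p-1),\qquad \alpha_i=\alpha(p_i,\sigma_i),\qquad N_i=\Big(\frac{L_iR^{p_i}}{\varepsilon}\Big)^{1/\alpha_i}. \tag{4}$$
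Thus $\alpha_i=(3p_i+1)/2$ for type 2 and $\alpha_i=(3p_i-1)/2$ for type 1. If $F_i$ were the only term, on the order of $N_i$ calls would be necessary. Our main result, Theorem 3.1, states that $O(1+N_i)$ calls to oracle $i$ suffice, for all $i$ at once.

The method comes from the following closed-loop system, written for $T=0$:
$$\begin{cases}
\dot v+\dot\tau\,\nabla\varphi(z)+\dfrac{d}{dt}\big[\tau B(z)\big]=0,\\[1mm]
\dot z=\theta\,(v+\dot v-z),\qquad \dot\tau=\theta\tau,\\[1mm]
\max_i\ L_i\,\tau\,\theta^{\sigma_i}\,\|\theta\dot v\|^{p_i-1}=1.
\end{cases} \tag{5}$$

### 1.2 Motivation and related works

Lin and Jordan [2] described optimal tensor methods for unconstrained minimization by a closed-loop system with rate $O(t^{-(3p+1)/2})$. Zhang, Sun, Li and Teo [1] extended this system and its rate to Problem (1). Their discrete algorithm, however, minimizes $f$ plus a quadratic penalty exactly at every step, and its proved rate is $O(k^{-(3p-1)/(2p)})$.

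This raises two questions. Does the continuous rate describe the true cost of the objective in a primal-dual method? And must one pay for it with additional evaluations of the coupling, particularly if the coupling is nonlinear? Two lines of research bear on these questions.

#### 1.2.1 High-order methods and their dynamics

For convex minimization, the framework of Monteiro and Svaiter [3] leads to the complexity $O(\varepsilon^{-2/(3p+1)})$ [4, 5]. This matches the lower bound of [6].

For monotone inclusions, Jiang and Yoon [7] recently proved the lower bound $\Omega(\varepsilon^{-2/(3p-1)})$ and matched it up to a logarithm by an anchored method. Zhang et al. [8] obtained the matching upper bound without a logarithm for variational inequalities. Applied to (3), these methods treat $F$ as a single operator. They call all oracles equally often and gain nothing from the gradient structure of $\nabla\varphi$.

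Damping by the time derivative of a monotone operator goes back to Attouch and Svaiter [9] and underlies the fast dynamics of [10]. Open-loop systems that combine such damping with a gradient term appear in [11] and in later work of Boţ, Hulett and Nguyen. We claim no novelty for this device.

#### 1.2.2 Methods with separate oracle counts

Separate counts originate in Lan's gradient sliding [12]. For first-order oracles, Chen, Lan and Ouyang [13] obtained the optimal joint complexity for a gradient plus a monotone operator. Lan and Ouyang [14] separated the two counts, and Kovalev and Borodich [15] treated several terms. At higher orders, Kamzolov, Gasnikov and Dvurechensky [16] separated the counts for a sum of two convex functions, up to logarithmic factors. We know of no such result for high-order oracles of both types.

Nesting the known optimal methods does not yield one. Take one term of each type, both of order 2, and an outer loop of $n$ steps with total weight $\tau$.

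- If the coupling is evaluated at the extrapolated points, as in [1, 13], it receives steps of size $\tau/n$ over distances $R/n^{1/2}$. The resulting bound on its calls is too large by a factor $n^{2/5}$.
- If the outer loop is anchored, as in [7, 8], the distances shrink to $R/n^{3/2}$. But the gradient then also receives steps of size $\tau/n$, and the resulting bound on its calls is too large by a factor $n^{2/7}$.

System (5) combines the three favorable scalings: distance $R/n^{3/2}$, step $\tau/n$ for the coupling, and step $\tau/n^2$ for the gradient.

### 1.3 Main contributions

• **The continuous level.** We show that the time during which the $i$-th term determines the feedback in System (5) is governed by that term's own exponent $\alpha_i$ (Theorem 2.1).

• **The discrete level.** We reduce (3) to $O(N)$ problems of the same form, in each of which every number $N_i$ is divided by $N$, up to a constant (Proposition 3.1). This yields the simultaneous bounds $O(1+N_i)$, each optimal for deterministic algorithms (Theorem 3.1). We deduce bounds for Problem (1), including a version that uses only matrix-vector products. We also obtain separate counts under an error bound (Theorem 3.2).

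### 1.4 Organization

Section 2 analyzes System (5). Section 3 constructs the algorithm and proves the main results; its proofs do not depend on Section 2. Section 4 gives two examples.

## 2 The continuous-time dynamical system

In this section $T=0$. For $\zeta\in\mathcal Z$, define the gap and the energy by
$$\Gamma(z,\zeta)=\varphi(z)-\varphi(\zeta)+\langle B(z),z-\zeta\rangle,\qquad 
\mathcal E_\zeta=\tau\,\Gamma(z,\zeta)+\tfrac12\|v-\zeta\|^2 .$$
Convexity and monotonicity give $\Gamma(z,z^*)\ge0$. As in [1], we study a given solution and do not address existence.

**Theorem 2.1.** *Let $(z,v,\tau)$ be a $C^1$ solution of System (5) on $[t_0,\infty)$ with $\tau,\theta>0$, and put $E=\mathcal E_{z^*}(t_0)$. Let $I_i(t)\subset[t_0,t]$ be the set of times at which index $i$ attains the maximum in (5). Then*
$$\Gamma(z(t),\zeta)\le\frac{\mathcal E_\zeta(t_0)}{\tau(t)}\quad\text{for all }\zeta,\qquad 
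|I_i(t)|\le(p_i+1)\big(L_iE^{(p_i-1)/2}\,\tau(t)\big)^{1/\alpha_i}.$$
*In particular, $1/\tau(t)=O\big(\sum_iL_it^{-\alpha_i}\big)$.*

*Proof.* The second line of (5) says that $v+\dot v=z+(\tau/\dot\tau)\dot z$. Hence
$$\begin{aligned}
\frac{d}{dt}\tfrac12\|v-\zeta\|^2+\|\dot v\|^2
&=\Big\langle\dot v,\ z-\zeta+\frac\tau{\dot\tau}\dot z\Big\rangle\\
&=-\dot\tau\langle\nabla\varphi(z),z-\zeta\rangle-\tau\frac d{dt}\varphi(z)\\
&\quad-\frac d{dt}\big[\tau\langle B(z),z-\zeta\rangle\big]-\frac{\tau^2}{\dot\tau}\Big\langle\frac d{dt}B(z),\dot z\Big\rangle .
\end{aligned}$$
Convexity of $\varphi$ and monotonicity of $B$ now give $\dot{\mathcal E}_\zeta\le-\|\dot v\|^2$. This proves the first claim. Taking $\zeta=z^*$ also gives $\int_{t_0}^\infty\|\dot v\|^2\le E$.

Put $s=\sigma_i+p_i-1$, so that $\alpha_i=s+(p_i-1)/2$. On $I_i(t)$, the feedback law reads
$$1=\big[(L_i\tau)^{1/s}\theta\big]^{s/\alpha_i}\,\big[\|\dot v\|^2\big]^{1-s/\alpha_i}.$$
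Since $\theta=\dot\tau/\tau$, we have $\int_{t_0}^t(L_i\tau)^{1/s}\theta\le s\,(L_i\tau(t))^{1/s}$. Hölder's inequality gives the bound on $|I_i(t)|$. The last claim follows because $|I_i(t)|\ge(t-t_0)/m$ for some $i$. ∎

**Corollary 2.1.** *Apply System (5) to the splitting (2), where $D^pf$ is $L$-Lipschitz and the coupling has order 1. Then $\mathcal L(x(t),\lambda^*)-\mathcal L(x^*,\lambda^*)$, $\|Ax(t)-b\|$ and $|f(x(t))-f(x^*)|$ are all*
$$O\big(Lt^{-(3p+1)/2}+\|A\|\,t^{-1}\big).$$

*Proof.* For $\zeta=(x^*,\lambda')$ we have $\Gamma(z,\zeta)=f(x)-f(x^*)+\langle\lambda',Ax-b\rangle$. Maximizing over $\|\lambda'-\lambda^*\|\le1$ bounds the sum of the first two quantities. These two bound the third. ∎

**Remark 2.1.** If $\nabla f$ is the only term, put $\mu=\dot\tau^2/\tau$. The feedback law becomes $L\mu^p\|\nabla f\|^{p-1}=1$, which is the law of [1, 2]. For affine $B$ one has $\frac d{dt}[\tau B(z)]=\dot\tau B(z+\frac\tau{\dot\tau}\dot z)$, the extrapolated term in the dual equation of [1]. For nonlinear $B$ the two expressions differ. We use the first because it evaluates $B$ along $z$, which is more predictable than the extrapolated path.

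## 3 The discrete algorithm with separate oracle counts

An implicit discretization of System (5) with unit time step is
$$\begin{aligned}
v_k&=v_{k-1}-\tau_k\theta_k\nabla\varphi(z_k)-\big(\tau_kB(z_k)-\tau_{k-1}B(z_{k-1})\big),\\
z_k&=(1-\theta_k)z_{k-1}+\theta_kv_k,
\end{aligned}$$
where $\theta_k=1-\tau_{k-1}/\tau_k$. We eliminate $v_k$ and treat $T$ like $B$. Then $z_k$ is the zero of an operator of the form
$$G(z)=\omega_2\nabla\varphi(z)+\omega_1\big(B(z)+T(z)\big)+\nu z-c,\qquad \omega_1,\omega_2>0,\quad \nu\ge1. \tag{6}$$
The term $F_i$ carries the weight $\omega_{\sigma_i}$, which here equals $\tau_k\theta_k^{\sigma_i}$.

Write $\mathbb B(y,r)$ for a closed ball and $\mathcal N_{y,r}$ for its normal cone. Taylor's theorem gives:
$$F_i-\widehat F_i(\cdot\,;y)\ \text{ vanishes at }y\text{ and is }L_ir^{p_i-1}\text{-Lipschitz on }\mathbb B(y,r). \tag{7}$$
The following standard fact ensures that all strongly monotone problems below have a solution.

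**Lemma 3.1.** *Let $H:\mathcal Z\to\mathcal Z$ be Lipschitz on bounded sets. If $y\in Q$ and $H$ is monotone on $Q\cap\mathbb B(y,r)$, then $H+T+\mathcal N_{y,r}$ is maximally monotone. If $H$ is monotone on $Q$, then so is $H+T$.*

*Proof.* The open ball meets $\operatorname{dom}T$, so $S=T+\mathcal N_{y,r}$ is maximally monotone by Rockafellar's sum theorem [17]. For small $t>0$ and any $c$, the map $z\mapsto(I+tS)^{-1}(c-tH(z))$ is a contraction of $Q\cap\mathbb B(y,r)$. Thus $I+t(H+S)$ is onto, and Minty's theorem [17] gives the first claim.

For the second, take $y\in\operatorname{dom}T$ and $w\in(H+T)(y)$. The point $z=(I+H+S)^{-1}c$ satisfies $\|z-y\|\le\|c-y-w\|$. For larger $r$ the normal cone vanishes at $z$. Hence $I+H+T$ is onto. ∎

The *local problem* $(G,y,r)$, where $y\in Q$, asks for $z\in\mathbb B(y,r)$ and $\xi\in T(z)$ such that the corresponding element $g\in G(z)$ satisfies
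$$\operatorname{dist}\big(-g,\ \mathcal N_{y,r}(z)\big)\le r/4. \tag{8}$$
The discrete feedback decides how many local problems a step needs.

> **Procedure LOC$(G,y,r)$.** Replace $y$ by its projection onto $Q$. Solve the local problem $(G,y,r)$. If $\|z-y\|<r$, return $(z,\xi)$. Otherwise set $y=z$ and repeat.

**Lemma 3.2.** *Let $z^\sharp$ be the zero of $G$. Then LOC$(G,y,r)$ solves at most $1+2\|y-z^\sharp\|^2/r^2$ local problems. Its output satisfies $\|g\|\le r/4$ and $\|z-z^\sharp\|\le r/4$. In terms of the input $y$ and the output $z$, the number of local problems is at most $2+4\|z-y\|^2/r^2$.*

*Proof.* Projection onto $Q$ does not increase the distance to $z^\sharp$. Consider a local problem with center $y'$ whose solution $z$ has $\|z-y'\|=r$. By (8), there is $\beta\ge0$ such that $e=g+\beta(z-y')$ has norm at most $r/4$. Strong monotonicity gives
$$\|z-z^\sharp\|^2\le\langle e,z-z^\sharp\rangle-\beta\langle z-y',z-z^\sharp\rangle .$$
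So either $\langle z-y',z-z^\sharp\rangle\le0$ or $\|z-z^\sharp\|\le r/4$. In both cases $\langle z-y',z-z^\sharp\rangle\le r^2/4$. Therefore
$$\|y'-z^\sharp\|^2=\|z-z^\sharp\|^2-2\langle z-y',z-z^\sharp\rangle+r^2\ge\|z-z^\sharp\|^2+r^2/2,$$
which proves the first count.

At termination the normal cone is $\{0\}$, so $\|g\|\le r/4$. Strong monotonicity then gives $\|z-z^\sharp\|\le r/4$. The second count follows from $\|y-z^\sharp\|\le\|z-y\|+r/4$. ∎

We apply the discretization to a regularized problem $0\in\nabla\varphi(z)+M(z)$, where
$$M(z)=B(z)+T(z)+\mu z-d,\qquad\mu>0,\quad d\in\mathcal Z.$$
Throughout, $\gamma=P+1$.

> **Algorithm 1.** Accelerated round with localized steps
>
> **Initialization:** Given $M$, a point $z_0$, a number $D>0$ and an integer $n\ge1$, set $v_0=z_0$, $u_0=0$ and $\tau_0=0$.
>
> **For** $k=1,\dots,n$:
>
> **Step 1.** Compute
> $$\tau_k=\frac{16}\mu\Big(\frac kn\Big)^{\gamma},\quad\theta_k=1-\frac{\tau_{k-1}}{\tau_k},\quad r_k=\frac{\theta_kD}{\sqrt n},\quad y_k=(1-\theta_k)z_{k-1}+\theta_kv_{k-1}.$$
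> **Step 2.** Obtain $(z_k,\xi_k)$ from LOC$(G_k,y_k,r_k)$, where
> $$G_k(z)=\tau_k\theta_k^2\nabla\varphi(z)+\theta_k\big(\tau_kM(z)-\tau_{k-1}u_{k-1}\big)+z-y_k.$$
> **Step 3.** Call each oracle at $z_k$, and set
> $$u_k=B(z_k)+\xi_k+\mu z_k-d,\qquad v_k=v_{k-1}-\tau_k\theta_k\nabla\varphi(z_k)-(\tau_ku_k-\tau_{k-1}u_{k-1}).$$

With $M$ removed, the step is that of [3]. With $\varphi$ removed, it is the anchored step of [7]. The idea of fixing the weights and paying for long steps out of the dissipated energy is from [4]. Subproblems on balls were used for acceleration in [18], and Lemma 3.2 is an inexact monotone version of the finite termination argument in [19].

**Lemma 3.3.** *Let $z^\circ$ be the zero of $\nabla\varphi+M$, and suppose $\|z_0-z^\circ\|\le D$. Then $\|z_n-z^\circ\|\le D/4$, and Algorithm 1 solves at most $10n$ local problems. Each of them satisfies*
$$\omega_\sigma r^{p-1}\le\frac{16\gamma^\gamma}{\mu}\,D^{p-1}\,n^{-\alpha(p,\sigma)}\qquad\text{for all }\sigma\in\{1,2\},\ 1\le p\le P. \tag{9}$$

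*Proof.* Define
$$\mathcal E_k=\tau_k\big[\varphi(z_k)-\varphi(z^\circ)+\langle u_k,z_k-z^\circ\rangle\big]+\tfrac12\|v_k-z^\circ\|^2 .$$
Since $-\nabla\varphi(z^\circ)\in M(z^\circ)$ and $M$ is $\mu$-strongly monotone,
$$\mathcal E_k\ge\mu\tau_k\|z_k-z^\circ\|^2. \tag{10}$$

Put $a=\tau_k-\tau_{k-1}=\tau_k\theta_k$ and $\tilde v=v_{k-1}+(z_k-y_k)/\theta_k$. Then
$$\tilde v-z_k=\frac{\tau_{k-1}}a(z_k-z_{k-1}),\qquad\tilde v-z_{k-1}=\frac{\tau_k}a(z_k-z_{k-1}). \tag{11}$$
The element $g_k\in G_k(z_k)$ produced by LOC equals $\theta_k(\tilde v-v_k)$. By (11) and convexity,
$$\begin{aligned}
a\langle\nabla\varphi(z_k),\tilde v-z^\circ\rangle&=a\langle\nabla\varphi(z_k),z_k-z^\circ\rangle+\tau_{k-1}\langle\nabla\varphi(z_k),z_k-z_{k-1}\rangle\\
&\ge\tau_k[\varphi(z_k)-\varphi(z^\circ)]-\tau_{k-1}[\varphi(z_{k-1})-\varphi(z^\circ)].
\end{aligned}$$
Again by (11),
$$\begin{aligned}
\langle\tau_ku_k-\tau_{k-1}u_{k-1},\tilde v-z^\circ\rangle
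&=\tau_k\langle u_k,z_k-z^\circ\rangle-\tau_{k-1}\langle u_{k-1},z_{k-1}-z^\circ\rangle\\
&\quad+\frac{\tau_k\tau_{k-1}}a\langle u_k-u_{k-1},z_k-z_{k-1}\rangle .
\end{aligned}$$
The last term vanishes for $k=1$ and is nonnegative for $k\ge2$. Insert these two relations into the identity
$$\tfrac12\|v_k-z^\circ\|^2-\tfrac12\|v_{k-1}-z^\circ\|^2=\langle v_k-v_{k-1},\tilde v-z^\circ\rangle+\tfrac12\|\tilde v-v_k\|^2-\tfrac12\|\tilde v-v_{k-1}\|^2 .$$
The result is
$$\mathcal E_k-\mathcal E_{k-1}\le\frac{\|g_k\|^2-\|z_k-y_k\|^2}{2\theta_k^2}.$$
Sum over $k$, using $\|g_k\|\le r_k/4$ and $r_k^2=\theta_k^2D^2/n$:
$$\mathcal E_n+\frac{D^2}{2n}\sum_{k=1}^n\frac{\|z_k-y_k\|^2}{r_k^2}\le\frac{D^2}2+\frac{D^2}{32}\le D^2 .$$
Since $\mu\tau_n=16$, (10) gives $\|z_n-z^\circ\|\le D/4$. The sum is at most $2n$, so Lemma 3.2 bounds the number of local problems by $2n+8n$.

Finally, let $s=\sigma+p-1\le\gamma$. At step $k$ we have $\omega_\sigma=\tau_k\theta_k^\sigma$ and $\theta_k\le\gamma/k$. Hence
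$$\omega_\sigma r_k^{p-1}=\tau_k\theta_k^s\Big(\frac D{\sqrt n}\Big)^{p-1}\le\frac{16\gamma^s}\mu\Big(\frac kn\Big)^{\gamma-s}D^{p-1}\,n^{-s-(p-1)/2},$$
which implies (9). ∎

We next pass from distances to residuals by accumulating regularizers, a technique of [20, 21]. Put
$$\bar\alpha=\frac{3P+1}{2},\qquad C_1=64\gamma^\gamma,\qquad C_2=40\bar\alpha+3.$$

**Proposition 3.1.** *For every integer $N\ge1$, one can find an $\varepsilon$-solution of (3) with $\|z-z_0\|\le2R$ by solving at most $C_2N$ local problems and making at most $C_2N$ further calls to each oracle. Each local problem satisfies*
$$\omega_\sigma r^{p-1}\le C_1\,\frac{R^p}\varepsilon\,N^{-\alpha(p,\sigma)}\qquad\text{for all }\sigma\in\{1,2\},\ 1\le p\le P. \tag{12}$$

*Proof.* Set
$$\mu_j=\frac{2^j\varepsilon}{4R},\qquad D_j=4^{-j}R,\qquad n_j=\lceil2^{-j/\bar\alpha}N\rceil,\qquad J=\lceil\bar\alpha\log_2N\rceil .$$
We construct points $a_0=z_0,a_1,\dots,a_J$. Let $z_j^\circ$ be the zero of
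$$\Phi_j(z)=\Phi(z)+\sum_{l=0}^j\mu_l(z-a_l),$$
and put $\Phi_{-1}=\Phi$ and $z_{-1}^\circ=z^*$.

Suppose that $\|a_j-z_{j-1}^\circ\|\le D_j$, as holds for $j=0$. We have $z_j^\circ=(I+\mu_j^{-1}\Phi_{j-1})^{-1}a_j$. This resolvent is firmly nonexpansive and fixes $z_{j-1}^\circ$, so $\|a_j-z_j^\circ\|\le D_j$. If $j<J$, run Algorithm 1 on $\Phi_j$ from $a_j$, with $D=D_j$ and $n=n_j$. By Lemma 3.3, its output $a_{j+1}$ satisfies $\|a_{j+1}-z_j^\circ\|\le D_{j+1}$, and the construction continues.

To finish, run LOC$(\mu_J^{-1}\Phi_J,a_J,D_J)$. This operator has the form (6). By Lemma 3.2, at most three local problems are solved, and the output satisfies $\|g\|\le D_J/4$ and $\|z-z_J^\circ\|\le D_J/4$.

We have $\|a_{l+1}-a_l\|\le\frac54D_l$ and $\|z-a_J\|\le\frac54D_J$. Thus $\|z-a_l\|\le\frac53D_l$ for every $l$, and in particular $\|z-z_0\|\le2R$. Moreover,
$$\|F(z)+\xi\|=\Big\|\mu_Jg-\sum_{l=0}^J\mu_l(z-a_l)\Big\|\le\frac\varepsilon4\Big(\frac14+\frac53\sum_{l\ge0}2^{-l}\Big)\le\varepsilon .$$

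For $j<J$ we have $2^{-j/\bar\alpha}N>1$. Hence
$$\sum_{j<J}n_j\le\frac{2N}{1-2^{-1/\bar\alpha}}\le4\bar\alpha N,$$
which gives both counts.

In round $j$ the modulus $\mu$ is at least $\mu_j$, and $n_j^{-\alpha}\le2^jN^{-\alpha}$ whenever $0<\alpha\le\bar\alpha$. So (9) implies (12). In the final step, $\omega_1=\omega_2=\mu_J^{-1}\le4RN^{-\bar\alpha}/\varepsilon$ and $r\le R$, so (12) holds there too. ∎

The essential feature of (12) is that it holds for all orders and both types at once. We can therefore remove the terms one at a time.

> **Algorithm 2.** Closed-loop sliding for Problem (3)
>
> **If** $m=0$, return $z=(I+\frac R\varepsilon T)^{-1}z_0$ and $\xi=\frac\varepsilon R(z_0-z)$. **Otherwise:**
>
> **Step 1.** Choose $j$ with the smallest $N_j$, and set $N=\lceil8C_1N_j\rceil$.
>
> **Step 2.** Run the method of Proposition 3.1 with this $N$.
>
> **Step 3.** Whenever it requests a local problem $(G,y,r)$, call oracle $j$ at $y$ and form
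> $$T'(z)=\omega_1T(z)+\mathcal N_{y,r}(z)+\omega_{\sigma_j}\widehat F_j(z;y)+\nu z-c.$$
> Apply Algorithm 2 to $0\in\sum_{i\ne j}\omega_{\sigma_i}F_i(z)+T'(z)$, with initial point $y$, radius $r$ and tolerance $r/8$.

**Theorem 3.1.** *There is a constant $C$, depending only on $P$, with the following property. Algorithm 2 returns an $\varepsilon$-solution of (3) with $\|z-z_0\|\le2R$, and for every $i$ it calls oracle $i$ at most*
$$C^m\Big[1+\Big(\frac{L_iR^{p_i}}\varepsilon\Big)^{\frac2{3p_i+1}}\Big]\ \text{ times if }\sigma_i=2,\qquad 
C^m\Big[1+\Big(\frac{L_iR^{p_i}}\varepsilon\Big)^{\frac2{3p_i-1}}\Big]\ \text{ times if }\sigma_i=1.$$

*Proof.* We take $C=24C_1C_2$ and use induction on $m$. For $m=0$, firm nonexpansiveness gives $\|z-z_0\|\le R$, and hence $\|\xi\|\le\varepsilon$.

Let $m\ge1$. By (12) and $\alpha_i\ge1$, every local problem satisfies
$$8\,\omega_{\sigma_i}L_ir^{p_i-1}\le8C_1\Big(\frac{N_i}N\Big)^{\alpha_i}\le\Big(\frac{8C_1N_i}N\Big)^{\alpha_i}\qquad\text{for all }i. \tag{13}$$
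For $i=j$ the right side is at most 1. By (7), the error $\omega_{\sigma_j}(F_j-\widehat F_j(\cdot\,;y))$ is therefore $\frac18$-Lipschitz on $\mathbb B(y,r)$, and its norm there is at most $r/8$.

It follows that $\omega_{\sigma_j}\widehat F_j(\cdot\,;y)+\nu I$ is strongly monotone on $Q\cap\mathbb B(y,r)$. By Lemma 3.1, $T'$ is maximally monotone and the inclusion in Step 3 has a solution. This solution lies in $\mathbb B(y,r)$, so the inclusion satisfies our standing assumptions with $m-1$ terms and radius $r$. An $r/8$-solution of it satisfies (8), because the model error is at most $r/8$. Proposition 3.1 now proves correctness.

For the inclusion in Step 3, the numbers in (4) are
$$N_i'=\big(8\,\omega_{\sigma_i}L_ir^{p_i-1}\big)^{1/\alpha_i}\le\frac{8C_1N_i}N ,$$
by (13). The choice of $j$ gives $N\le1+8C_1N_i$ for every $i$. For $i\ne j$, the induction hypothesis bounds the calls to oracle $i$ by
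$$C_2N\Big[1+C^{m-1}\Big(1+\frac{8C_1N_i}N\Big)\Big]\le C^{m-1}C_2\,(2N+8C_1N_i)\le C^m(1+N_i).$$
Oracle $j$ is called at most $2C_2N\le C(1+N_j)$ times. ∎

**Remark 3.1 (optimality).** The following worst-case lower bounds hold for deterministic algorithms in sufficiently high dimension.

1. For convex $f$ with $L$-Lipschitz $p$-th derivative, reaching $f-\min f\le\delta$ requires $\Omega((LR^{p+1}/\delta)^{2/(3p+1)})$ calls [6].
2. For a monotone operator with $L$-Lipschitz $(p-1)$-th derivative, $p\ge2$, reaching residual $\varepsilon$ requires $\Omega((LR^p/\varepsilon)^{2/(3p-1)})$ calls [7].
3. Reaching $\|Ax-b\|\le\varepsilon$ requires $\Omega(\|A\|R/\varepsilon)$ products with $A$ and $A^*$ [22].

An output as in Theorem 3.1 gives $\delta=3R\varepsilon$ in the first statement. The third statement covers type 1 with $p=1$, through (2). Setting all other terms to zero shows that, for fixed $m$ and $P$, every count in Theorem 3.1 is optimal up to a constant factor. This remains so even if the other oracles are free.

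**Remark 3.2 (many terms).** For any $\eta>0$, the counts can be replaced by $C'(1+mL_iR^{p_i}/\varepsilon)^{(1+\eta)/\alpha_i}$, where $C'$ depends only on $P$ and $\eta$.

To see this, fix $N$ so large that $\rho=N/(8C_1)\ge2$ and $C_2N\le\rho^{1+\eta}$, and use this $N$ at every level of the recursion. In each local problem, move into $T'$ the Taylor models of all terms with $8\omega_{\sigma_i}L_ir^{p_i-1}\le1/m$. Their total error is again $\frac18$-Lipschitz. By (13), each level divides $N_i$ by at least $\rho$. Term $i$ therefore disappears by depth $\ell=\max\{1,\lceil\log_\rho(m^{1/\alpha_i}N_i)\rceil\}$, after at most $4(C_2N)^\ell$ calls.

We now return to Problem (1). Suppose it has a saddle point with $\|x_0-x^*\|\le R$ and $\|\lambda^*\|\le\Lambda$, where $\Lambda>0$.

**Corollary 3.1.** *Let $D^pf$ be $L$-Lipschitz. One can find $(x,\lambda)$ with*
$$\|\nabla f(x)+A^*\lambda\|\le\frac\varepsilon R,\qquad\|Ax-b\|\le\frac\varepsilon\Lambda,\qquad|f(x)-f(x^*)|\le7\varepsilon$$
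*using $O\big(1+(LR^{p+1}/\varepsilon)^{2/(3p+1)}\big)$ evaluations of the derivatives of $f$ and $O(1+\|A\|R\Lambda/\varepsilon)$ products with $A$ and $A^*$.*

*Proof.* Put $\beta=\Lambda/R$ and $\lambda=\beta\hat\lambda$. Apply Theorem 3.1 in the variable $(x,\hat\lambda)$ to
$$F_1=(\nabla f(x),0),\qquad F_2=\beta\,(A^*\hat\lambda,\ b-Ax),\qquad T=0 .$$
Here $F_1$ has type 2 and order $p$, while $F_2$ has type 1, order 1 and constant $\beta\|A\|$. Use the initial point $(x_0,0)$, radius $\sqrt2R$ and tolerance $\varepsilon/R$.

This gives the counts and the first two inequalities. It also gives $\|x-x^*\|\le4R$ and $\|\lambda\|\le3\Lambda$. Finally,
$$-\langle\lambda^*,Ax-b\rangle\le f(x)-f(x^*)\le\langle\nabla f(x)+A^*\lambda,x-x^*\rangle-\langle\lambda,Ax-b\rangle,$$
which proves the third inequality. ∎

At order two, the Taylor subproblems themselves can be handled by matrix-vector products.

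**Corollary 3.2.** *Let $\nabla f$ be $\ell$-Lipschitz and $\nabla^2f$ be $L$-Lipschitz. The conclusion of Corollary 3.1 can be reached with, simultaneously,*

*(a) $O\big(1+(LR^3/\varepsilon)^{2/7}\big)$ points at which $f$ is differentiated;*

*(b) $O\big(1+(\ell R^2/\varepsilon)^{1/2}\big)$ Hessian-vector products at these points;*

*(c) $O(1+\|A\|R\Lambda/\varepsilon)$ products with $A$ and $A^*$.*

*The only other operations are vector arithmetic and projections onto intersections of at most three balls.*

*Proof.* Use the splitting from the previous proof. Carry three numbers of the form (4) through the recursion: $N_a$ for $F_1$ with order 2, $N_b$ for $F_1$ with order 1, and $N_c$ for $F_2$. Since (12) holds for both orders, (13) applies to all three. In Step 1, use the smallest number still present, and modify Step 3 as follows.

- If it is $N_a$, replace $F_1$ by its affine Taylor model, but keep this model outside $T'$. It is an $\ell$-Lipschitz gradient of a convex quadratic, so it is a term of type 2 and order 1. Evaluating it costs one Hessian-vector product. Discard $N_a$.
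- If it is $N_b$, move the constant model of the current gradient term into $T'$. Discard $N_b$, and also $N_a$ if it is present.
- If it is $N_c$, move the constant model of $F_2$ into $T'$ and discard $N_c$.

In each case the model error is at most $r/8$. Also $N\le1+8C_1N_\bullet$ for every number $N_\bullet$ still present. The recurrence in the proof of Theorem 3.1 therefore gives (a)–(c).

The recursion has depth at most three. At each level, $T'$ is a positive multiple of the identity, plus a constant, plus the normal cones of the current balls. Its resolvent is thus computed by a projection. ∎

Because Theorem 3.1 controls the residual, it also combines with error bounds. Let $\mathcal S$ be the solution set of (3), and suppose that
$$\operatorname{dist}(z,\mathcal S)\le\kappa\|w\|\qquad\text{whenever }w\in\Phi(z)\text{ and }\|z-z_0\|\le5R. \tag{14}$$

**Theorem 3.2.** *Assume (14) with $\kappa$ known. Let $0<\varepsilon<R/\kappa$ and $J=\lceil\log_2(R/(\kappa\varepsilon))\rceil$. One can find an $\varepsilon$-solution with, simultaneously for all $i$,*
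$$O\big((1+(\kappa L_i)^{1/\alpha_i})\,J\big)\ \text{ calls if }p_i=1,\qquad 
O\big((\kappa L_iR^{p_i-1})^{1/\alpha_i}+\log(1+J)\big)\ \text{ calls if }p_i\ge2 .$$
*The constants depend only on $m$ and $P$.*

*Proof.* Let $R_j=2^{-j}R$, and let $a_0$ be the projection of $z_0$ onto $Q$. Given $a_j\in Q$ with $\operatorname{dist}(a_j,\mathcal S)\le R_j$, define $a_{j+1}$ by solving the local problem with
$$G(z)=5\kappa\,\Phi(z)+z-a_j,\qquad y=a_j,\qquad r=2R_j .$$
The zero of $G$ lies within $R_j$ of $a_j$. By Lemma 3.2, the solution of this one local problem is interior. We thus obtain $w\in\Phi(a_{j+1})$ with $5\kappa\|w\|\le r/4+r$, that is, $\|w\|\le R_{j+1}/\kappa$.

Since $\|a_{j+1}-a_j\|\le2R_j$, we have
$$\mathbb B(a_j,2R_j)\subset\mathbb B(a_l,4R_l)\qquad\text{for }l\le j. \tag{15}$$
In particular (14) applies, and $\operatorname{dist}(a_{j+1},\mathcal S)\le R_{j+1}$. After $J$ stages we have an $\varepsilon$-solution.

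It remains to solve these local problems. Put $h_{ij}=5\kappa L_i(4R_j)^{p_i-1}$. For $p_i\ge2$, let $j_i$ be the first $j\ge0$ with $16mh_{ij}\le1$. From stage $j_i$ on, call oracle $i$ only at the points $a_l$ with $l=j_i+2^n-1$, $n\ge0$, and replace $F_i$ by its latest Taylor model.

A model formed at stage $l$ is used at stage $j$ only if $j-l\le l-j_i$. Hence $16mh_{il}\le2^{-(l-j_i)}\le2^{-(j-l)}$. By (7) and (15), its error, weighted by $5\kappa$, is $\frac1{16m}$-Lipschitz on the current ball. The norm of this error is at most $4R_lh_{il}\le r/(8m)$.

We may therefore move all these models into $T'$, as in Step 3 of Algorithm 2, and apply Theorem 3.1 to the remaining terms with tolerance $r/8$. Each remaining oracle is called $O(1+h_{ij}^{1/\alpha_i})$ times at stage $j$.

For $p_i=1$, summing over the $J$ stages gives the claim. For $p_i\ge2$ and $j<j_i$, the numbers $h_{ij}$ exceed $1/(16m)$ and decrease geometrically. These stages cost $O(h_{i0}^{1/\alpha_i})$ calls in total. The later stages cost at most $1+\log_2J$ calls. ∎

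## 4 Examples

**Example 4.1 (curved constraints).** Consider minimizing a convex $f$ with $L_1$-Lipschitz Hessian subject to $c(x)\le0$, where $c:\mathcal H\to\mathbb R^n$ has convex quadratic components. Assume a KKT point exists. The KKT system is (3) with
$$F_1=(\nabla f(x),0),\qquad F_2=(Dc(x)^*\lambda,\ -c(x)),$$
and with $T$ the normal cone of $Q=\mathcal H\times\mathbb R^n_+$.

The map $F_2$ is monotone on $Q$. Its derivative is Lipschitz, with a constant $L_2$ determined by the curvature of the constraints. Its second-order oracle needs $c(x)$, $Dc(x)$ and $\sum_j\lambda_j\nabla^2c_j$, the usual data of sequential quadratic programming.

| Method | Calls for the objective | Calls for the constraints |
|---|---|---|
| $F_1+F_2$ as one operator [7, 8] | $((L_1+L_2)R^2/\varepsilon)^{2/5}$ | $((L_1+L_2)R^2/\varepsilon)^{2/5}$ |
| Theorem 3.1 | $(L_1R^2/\varepsilon)^{2/7}$ | $(L_2R^2/\varepsilon)^{2/5}$ |

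The objective is evaluated no more often, up to a constant, than in the unconstrained problem. Even the total count has the unconstrained order as long as $L_2R^2/\varepsilon\le(L_1R^2/\varepsilon)^{5/7}$.

**Example 4.2 (strongly convex objective).** In Problem (1), let $f$ be $\mu$-strongly convex with Lipschitz Hessian. Suppose that $\|A^*\lambda\|\ge s\|\lambda\|$ on $(\ker A^*)^\perp$ for some $s>0$. Let $w$ be the value of (2) at $(x,\lambda)$, and let $\lambda^*$ be the multiplier nearest to $\lambda$. On a ball containing $x^*$ on which $\nabla f$ is $\ell$-Lipschitz,
$$s\|\lambda-\lambda^*\|\le\|w\|+\ell\|x-x^*\|,\qquad\mu\|x-x^*\|^2\le\|w\|\big(\|x-x^*\|+\|\lambda-\lambda^*\|\big).$$
These inequalities imply (14). As $\varepsilon\to0$, Theorem 3.2 gives KKT residual $\varepsilon$ with $O(\log(1/\varepsilon))$ products with $A$ and $A^*$, and only $O(\log\log(1/\varepsilon))$ evaluations of $\nabla f$ and $\nabla^2f$.

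## 5 Conclusion

The exponent $(3p+1)/2$ obtained in continuous time in [1] is the true oracle exponent of the objective in primal-dual optimization. It can be attained together with the optimal count for the coupling, whether that coupling is linear or not. More generally, in a monotone inclusion with a fixed number of terms, each term costs only a constant factor more than it would cost alone.

These are worst-case oracle bounds. The constants are large, the algorithm uses $R$ and the $L_i$, and we have not tested it numerically. We do not know whether the factor $C^m$ can be made polynomial in $m$ without the small loss in the exponents incurred in Remark 3.2.
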